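# A Short Proof of the Target Error Bound for Domain Adaptation with Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the generalization bound of Morvant, Habrard and Ayache for domain adaptation with similarity functions, on a compact metric space with a similarity continuous in its first argument. The original proof goes through algorithmic robustness and a multinomial concentration inequality. We replace both by one pointwise inequality, combined with Hoeffding's inequality for a finite family of sets. The new proof halves the sampling term and needs no upper bound on the loss. The theorem bounds the target misclassification probability by the empirical hinge loss of the learned model, with coverings by sets of small diameter, as in the original proof. Two finite examples show that the other natural readings of the statement are false.

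## I. INTRODUCTION

In domain adaptation (DA), a classifier is trained with labels from a source distribution and then used on a different target distribution. Morvant, Habrard and Ayache [1] approach this task with linear classifiers over similarities to landmarks, in the framework of Balcan et al. [2]. Their main theorem [1, Theorem 4] bounds the target error and displays the effect of their two regularizers.

Their proof bounds the norm of the learned weights and deduces that the algorithm is robust. It then applies the theorem of Xu and Mannor [3] on the source domain, and passes to the target with the inequality of Ben-David et al. [4]. Most of the work lies in the theorem of [3]. That theorem expands the risk into conditional expectations over the cells of a partition, exchanges true and empirical cell masses, and controls the remainder with the Bretagnolle–Huber–Carol inequality and an upper bound on the loss. Nicolae et al. [5] take the same route for similarity-based classifiers. Later work sharpens the multinomial estimate [6] or localizes the robustness term [7], through a finer cell-by-cell analysis.

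We show that the target bound does not need this expansion. We enlarge the set of mistakes of the classifier to a union of cells. Every point of the enlarged set has a small margin, so the hinge loss pays for it. There are only finitely many such unions, so Hoeffding's inequality controls them all.

The ingredients are classical. Placing a member of a finite family between the classification error and a margin loss is a standard device of margin theory [8]. A union bound over unions of cells is the usual proof of the Bretagnolle–Huber–Carol inequality, and it also appears in the treatment of Markov samples in [3]. Our contribution is to apply that union bound directly to the enlarged mistake set, which removes the robustness argument from the proof. The norm bound and the passage to the target are the short arguments of [1] and [4]. We reprove both, so that Hoeffding's inequality is the only result we quote.

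Sections II and III fix the setting. Section IV states the bounds, and Section V examines how the original statement must be read. The complete proof is in the Appendix.

## II. DOMAIN ADAPTATION

Let $(X,\rho)$ be a compact metric space and $Y=\{-1,+1\}$. The source and target domains are Borel probability distributions $P_S,P_T$ on $X\times Y$, with marginals $D_S,D_T$ on $X$. The support of $D_S$ is denoted by $X_S$; it has $D_S$-measure one. The labeled sample $LS=\{(x_i,y_i)\}_{i=1}^{d_l}$ is drawn i.i.d. from $P_S$, and $TS$ is an unlabeled target sample.

The errors of a measurable classifier $h:X\to Y$ are
$$\mathrm{err}_S(h)=P_S(h(x)\ne y),\qquad \mathrm{err}_T(h)=P_T(h(x)\ne y).$$
For a class $\mathcal H$ of such classifiers, the divergence and the joint error are
$$d_{\mathcal H\Delta\mathcal H}(D_S,D_T)=2\sup_{h,h'\in\mathcal H}\big|D_S(h\ne h')-D_T(h\ne h')\big|,$$
$$\nu=\inf_{h'\in\mathcal H}\big(\mathrm{err}_S(h')+\mathrm{err}_T(h')\big).$$

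**Theorem 1** ([4]). *Every $h\in\mathcal H$ satisfies*
$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu .$$

*Proof:* See Appendix A.

## III. LEARNING WITH SIMILARITY FUNCTIONS

Throughout, a similarity is a function $K:X\times X\to[-1,1]$ that is continuous in its first argument. Landmarks $R=\{r_1,\dots,r_{d_u}\}\subseteq X$ and weights $\alpha\in\mathbb R^{d_u}$ define a model and a classifier,
$$g_\alpha(x)=\sum_{j=1}^{d_u}\alpha_jK(x,r_j),\qquad h_\alpha=\operatorname{sign}g_\alpha ,$$
with any fixed label for $\operatorname{sign}0$. From now on, $\mathcal H=\{h_\alpha:\alpha\in\mathbb R^{d_u}\}$. The empirical source error of the model is its average hinge loss,
$$\widehat{\mathrm{err}}_S(\alpha)=\frac1{d_l}\sum_{i=1}^{d_l}\big[1-y_ig_\alpha(x_i)\big]_+ .$$

Balcan et al. [2] call $K$ *$(\epsilon,\gamma,\tau)$-good* if there is a possibly randomized set of reasonable points, of mass at least $\tau$, such that
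$$\mathbb E_{(x',y')}\big[yy'K(x,x')\mid x'\text{ reasonable}\big]\ge\gamma$$
for all examples $(x,y)$ outside a set of mass at most $\epsilon$. This is a standing assumption in [1]. Our bounds do not need it, and the examples of Section V satisfy it.

## IV. THE TARGET ERROR BOUND

### A. Optimization Problem

Let $\lambda,\beta>0$, and let $C_{ST}$ be a nonempty finite set of source-target pairs. The method of [1] minimizes
$$F(\alpha)=\widehat{\mathrm{err}}_S(\alpha)+\lambda\|\alpha\|_1+\beta\sum_{(x_s,x_t)\in C_{ST}}\sum_{j=1}^{d_u}|\alpha_j|\,\big|K(x_s,r_j)-K(x_t,r_j)\big|. \tag{1}$$

For $\eta>0$, the bound involves the quantities
$$B_R=\min_j\ \max_{(x_s,x_t)\in C_{ST}}\big|K(x_s,r_j)-K(x_t,r_j)\big|,$$
$$N_\eta=\max_{\substack{x,x'\in X_S\\ \rho(x,x')\le\eta}}\ \max_j\big|K(x,r_j)-K(x',r_j)\big|.$$
It also involves the covering number $M_\eta$, in the sense used in [1, Appendix B]. This is the least size of a partition of $X$ into Borel sets of diameter at most $\eta$, and it is finite by compactness.

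### B. Norm and Generalization Bounds

The optimization problem enters only through the following estimate.

**Lemma 1** ([1]). *If $F(\alpha)\le1$, and in particular if $\alpha$ minimizes (1), then $\|\alpha\|_1\le 1/(\beta B_R+\lambda)$.*

*Proof:* See Appendix B.

The next statement replaces the robustness analysis.

**Theorem 2.** *Fix $\eta>0$ and $\delta\in(0,1)$, and put*
$$t=\frac12\sqrt{\frac{4M_\eta\ln2+2\ln(1/\delta)}{d_l}} .$$
*With probability at least $1-\delta$ over $LS$, simultaneously for all $K$, $R$ and $\alpha$,*
$$\mathrm{err}_S(h_\alpha)\le\widehat{\mathrm{err}}_S(\alpha)+N_\eta\|\alpha\|_1+t .$$

*Proof:* See Appendix C.

The main result follows.

**Theorem 3.** *Fix $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $LS$, every minimizer $\alpha$ of (1), and more generally every $\alpha$ with $\|\alpha\|_1\le1/(\beta B_R+\lambda)$, satisfies*
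$$\begin{aligned}\mathrm{err}_T(h_\alpha)\le{}&\widehat{\mathrm{err}}_S(\alpha)+\frac{N_\eta}{\beta B_R+\lambda}+\frac12\sqrt{\frac{4M_\eta\ln2+2\ln(1/\delta)}{d_l}}\\&+\tfrac12d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu .\end{aligned}\tag{2}$$

*Proof:* Insert Theorem 2 into Theorem 1. Minimizers satisfy the norm condition by Lemma 1. ∎

### C. Comparison with the Original Statement

Theorem 4 of [1] is inequality (2) without the factor $\frac12$ before the square root. We add three remarks.

- **Every classifier of $\mathcal H$ is covered.** Multiplying $\alpha$ by a positive constant does not change $h_\alpha$, so each $h\in\mathcal H$ has weights that meet the norm condition. The hinge loss is evaluated at such weights. Learned weights need no rescaling.

- **The representation may depend on the data.** The event in Theorem 2 involves only the numbers of sample points in fixed cells. Thus $K$, $R$, $C_{ST}$, $\lambda$ and $\beta$ may all be chosen after seeing the samples, as in the iterative algorithm of [1]. The assumption $B_R>0$ of [1] is not needed.

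- **No bound on the loss is used.** In [3], the square root is multiplied by an upper bound on the loss, and [1] takes this factor to be $1$. The hinge loss can exceed $1$, and Lemma 1 only bounds it by $1+1/(\beta B_R+\lambda)$. The original route therefore needs a further step, such as clipping the loss, to reach its stated constant. Our proof does not.

## V. SYNTHETIC COUNTEREXAMPLES

The notation of [1] does not distinguish classification error from hinge loss. We show here that the conventions of Theorem 3 do not weaken the result: the alternative readings fail, even with the larger sampling term of [1]. This section is not used in the proof.

In both examples, $X$ is finite and $P_S=P_T$, so the divergence vanishes. Both samples have size $n$. We take $\delta=1/4$ and $C_{ST}=\{(a,b)\}$, where $a$ and $b$ are atoms that occur in both samples with probability tending to one.

### A. Hinge Loss on the Left-Hand Side

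Let $X=\{a,b,z\}$, with labels $+1,-1,+1$. Give $z$ mass $1/n$ and split the remainder equally. Take the single landmark $a$, put $\theta=n^{-2}$, and set
$$K(a,a)=\theta,\qquad K(b,a)=-\theta,\qquad K(z,a)=-1,$$
with all other values zero. For $n\ge2$, this similarity is $(1/n,\theta,1/4)$-good, with $a$ as the reasonable point. For small $\eta$, we have $M_\eta=3$ and $N_\eta=0$. Choose $\lambda,\beta$ so that $c=\beta B_R+\lambda<\theta$.

With probability tending to $1/e>\delta$, the source sample misses $z$. Then $F(\alpha)=[1-\theta\alpha]_++c|\alpha|$, whose unique minimizer is $1/\theta$. Its empirical error is zero for both losses, while its expected hinge loss is $(1+n^2)/n>n$. Since $\nu\le2$ for both losses, the right-hand side of the bound is at most $2+o(1)$. Hence the left-hand side cannot be the expected hinge loss.

### B. Empirical Error, Scaling and Covering

Let $X$ consist of $a$, $b$, a set $U$ of $4n$ points, and one point $r_V$ for each $n$-element subset $V\subset U$. The points $a$ and $b$ have mass $1/4$ each and labels $+1$ and $-1$. The remaining mass is uniform on $U$, with label $+1$.

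The landmarks are $a$ and all the $r_V$. Let $\theta\in\{1/100,\,1\}$. For every landmark $r$ and every $u\in U$, set
$$K(a,r)=1,\quad K(b,r)=-1,\quad K(u,a)=\theta/2,\quad K(u,r_V)=\begin{cases}\theta&u\in V,\\-\theta&u\notin V,\end{cases}$$
with all other values zero. The landmark $a$ classifies perfectly, so $\nu=0$ and $K$ is $(0,\theta/2,1/4)$-good. Take $\lambda=1/8$ and $\beta=1/16$, so that $\beta B_R+\lambda=1/4$.

Let $p$ be the fraction of the source sample lying in $\{a,b\}$. With probability tending to one, $1/4<p<1$. Writing $s=\|\alpha\|_1$, we have
$$F(\alpha)\ge p[1-s]_++(1-p)[1-\theta s]_++s/4 .$$
The right-hand side has its unique minimum at $s=1$. This value is attained by putting weight one on any $r_V$ such that $V$ contains the sampled points of $U$.

Every minimizer therefore has norm one, margin $1$ at $a$ and $b$, and margin $\theta$ at the sampled points of $U$. This forces it to be a probability vector on the landmarks $r_V$. Consequently $g_\alpha(u)=\theta(2w(u)-1)$, where $w(u)$ is the total weight of the sets containing $u$. Since $\sum_uw(u)=n$, at least $2n$ points of $U$ have $g_\alpha(u)<0$. Thus $\mathrm{err}_T(h_\alpha)\ge1/4$, although $h_\alpha$ makes no mistake on the sample. This has three consequences.

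- **The empirical term cannot be the classification error.** Take $\theta=1/100$. Place $U$ and the $r_V$ in a real interval of length $\eta$, with $a$ and $b$ far from it and from each other. Then $M_\eta=3$ and $N_\eta=2\theta$, and the bound would give $1/4\le0.08+o(1)$.

- **The hinge loss cannot be evaluated at arbitrarily scaled weights.** In the same example, $\alpha/\theta$ defines the same classifier and has zero empirical hinge loss, which gives the same contradiction.

- **$M_\eta$ cannot count balls of radius $\eta$.** Take $\theta=1$, so that the empirical hinge loss is zero. Let $U$ be $\eta$ times an orthonormal family. Place the $r_V$ within distance $\eta$ of the origin, one of them at the origin, and keep $a$ and $b$ far from these points and from each other. Three such balls cover $X$ and $N_\eta=0$, so the bound would give $1/4\le o(1)$.

## VI. CONCLUSION

The target error bound of [1] follows from enlarging the mistake set of a classifier to a union of cells. This argument needs no conditional risks, multinomial deviations or bound on the loss. It gives half the original sampling term and holds uniformly over the similarity and the landmarks.

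## APPENDIX

### A. Proof of Theorem 1

For any $h'\in\mathcal H$,
$$\begin{aligned}\mathrm{err}_T(h)&\le \mathrm{err}_T(h')+D_T(h\ne h')\\&\le \mathrm{err}_T(h')+D_S(h\ne h')+\tfrac12d_{\mathcal H\Delta\mathcal H}(D_S,D_T).\end{aligned}$$
Use $D_S(h\ne h')\le\mathrm{err}_S(h)+\mathrm{err}_S(h')$ and take the infimum over $h'$. ∎

### B. Proof of Lemma 1

In the two regularizers of (1), the total coefficient of each $|\alpha_j|$ is at least $\lambda+\beta B_R$. Hence $(\beta B_R+\lambda)\|\alpha\|_1\le F(\alpha)$. A minimizer satisfies $F(\alpha)\le F(0)=1$. ∎

### C. Proof of Theorem 2

Let $\widehat P(A)$ be the fraction of $LS$ lying in $A$. Hoeffding's inequality [9] states that, for a fixed measurable set $A$ and $t>0$,
$$\Pr\big[P_S(A)>\widehat P(A)+t\big]\le e^{-2d_lt^2}.$$

Fix a partition $X_1,\dots,X_{M_\eta}$ of $X$ into Borel sets of diameter at most $\eta$. Call the sets $(X_k\cap X_S)\times\{y\}$ *cells*. There are at most $4^{M_\eta}$ unions of cells, and our choice of $t$ gives $e^{-2d_lt^2}=\delta\,4^{-M_\eta}$. So, with probability at least $1-\delta$,
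$$P_S(A)\le\widehat P(A)+t\quad\text{for every union of cells }A. \tag{3}$$

Assume (3), and take any $K$, $R$ and $\alpha$. Let $A$ be the union of the cells that contain a point, sampled or not, misclassified by $h_\alpha$. Since the cells cover $X_S\times Y$, we have $\mathrm{err}_S(h_\alpha)\le P_S(A)$.

If $(x,y)\in A$, its cell contains some $(x',y)$ with $yg_\alpha(x')\le0$, and so
$$yg_\alpha(x)\le y\big(g_\alpha(x)-g_\alpha(x')\big)\le N_\eta\|\alpha\|_1 .$$
Therefore, at every point of $X\times Y$,
$$\mathbf 1_A(x,y)\le\big[1-yg_\alpha(x)\big]_++N_\eta\|\alpha\|_1 .$$
Averaging this inequality over $LS$ and using (3) gives
$$\mathrm{err}_S(h_\alpha)\le P_S(A)\le\widehat P(A)+t\le\widehat{\mathrm{err}}_S(\alpha)+N_\eta\|\alpha\|_1+t .\qquad∎$$
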